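\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\vE}{\vec{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{Recurrence of node2vec random walks:\\ one Green function, a potential \& a flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The node2vec random walk weights each step according to whether it backtracks, stays in a triangle, or does neither. Avena, Bet, Schroeder and Stegehuis stated that, under a directed detailed balance condition, it is recurrent exactly when the simple random walk is. We give a short proof of a sharp form of this criterion: under their hypotheses, the walk has the type of the electrical network whose conductances are given by the balancing vector. The proof rests on one energy estimate for the Green function, uses no auxiliary chain, and treats walks with and without backtracking together. The comparison with the simple random walk follows when the vector is bounded above and below, as on regular graphs. Two examples show that neither bound can be omitted, so the original statement needs this correction. The proof also weakens the short cycle assumption, which answers a question of Hermon on the non-backtracking random walk.
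\end{abstract}

\section{Introduction: second-order walks, potentials and flows}

For a reversible random walk, recurrence is a question about an electrical network. Potentials of small energy certify recurrence, and a flow of finite energy certifies transience~\cite{DS,LP,Ly}. A walk that remembers its previous position is Markovian on the directed edges of the graph, where it is typically not reversible, so these tests do not apply to it directly.

This paper concerns one such process, the \emph{node2vec random walk} of Grover and Leskovec~\cite{GrL}. Its best known special case is the non-backtracking random walk, whose type on $\mathbb Z^d$ was determined by Kempton~\cite{Ke}. Hermon~\cite{He} showed that the non-backtracking walk has the type of the simple random walk (SRW) on bounded degree graphs in which all balls of some fixed radius contain a cycle. His method is to observe the walk at random times at which it becomes reversible. He asked whether it is enough to exclude long paths of degree-two nodes. Jung and Markowsky~\cite{JM} gave a short coupling proof for regular graphs and answered this question for some special degree patterns.

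Avena, Bet, Schroeder and Stegehuis~\cite{ABSS} studied the node2vec random walk with general parameters. Their main theorem on infinite graphs is a recurrence criterion~\cite[Theorem~3.10]{ABSS}, obtained by Hermon's method. The walk is made lazy, is averaged over several steps if it cannot backtrack, and is subsampled at attempted reversals. The resulting chain is shown to be reversible and is compared with a chain from~\cite{He}, which is compared there with the SRW.

Our goal is a direct proof. Let $g(e)$ be the expected number of crossings of the directed edge $e$, and let $\pi$ be the balancing vector. If $g$ is finite, then $g(e)-g(-e)$ is a unit flow on the original graph. If $g$ is infinite, then truncations of $g/\pi$ give potentials on that graph. One inequality bounds the energy of both.

The ingredients have precedents. Reading expected net crossings as a current is classical~\cite{DS,LP}. So are energy bounds for non-reversible Green functions (see~\cite[Section~2.1]{BH}) and the comparison of energies along paths~\cite{DSC}. The implication from a transient network to a transient walk is a form of the comparison with the additive symmetrization~\cite[Lemma~5.1]{GaL}, which Hermon applied to the non-backtracking walk~\cite[Theorem~1(i) and Section~5]{He}. The converse is usually derived from a sector condition or a decomposition into short cycles~\cite{GaL,Ma}. Our observation is that neither is needed if the flow is placed on the original graph.

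\paragraph{Contributions and outline}
Section~\ref{sec:model} defines the model and Section~\ref{sec:results} states the results. As printed, \cite[Theorem~3.10]{ABSS} is false: Section~\ref{sec:examples} gives counterexamples to both of its implications. Theorem~\ref{thm:main} determines the type of the walk in every case covered by the printed hypotheses, and gives the printed conclusion when $\pi$ is bounded above and below. Its proof consists of two elementary lemmas in Section~\ref{sec:local} and the energy argument in Section~\ref{sec:proof}. No result of~\cite{ABSS} or~\cite{He} is used.

\section{The model and its edge representation}\label{sec:model}

Let $G=(V,E)$ be a simple, connected, locally finite graph. We write $d_v$ for the degree of $v$, $\vE$ for the set of directed edges, and $-e$ for the reversal of $e\in\vE$. Fix $\alpha\ge0$ and $\beta,\gamma>0$. When $\alpha=0$ we assume that $d_v\ge2$ for all $v$. For neighbors $u,x$ of $v$, put
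\[
\lambda(u,v,x)=\lambda(x,v,u)=
\begin{cases}
\alpha,& x=u,\\
\beta,& \{u,x\}\in E,\\
\gamma,&\text{otherwise.}
\end{cases}
\]
If $t_{uv}$ is the number of triangles containing $\{u,v\}$, then
\begin{equation}\label{eq:N}
N(u,v):=\sum_{x\sim v}\lambda(u,v,x)=\alpha+\beta t_{uv}+\gamma(d_v-1-t_{uv}).
\end{equation}

\begin{definition}[node2vec random walk]
The node2vec random walk is the process $X=(X_n)_{n\ge0}$ on $V$ for which $Y_n=(X_n,X_{n+1})$ is a Markov chain on $\vE$ with kernel
\[
P\big((u,v),(v,x)\big)=\lambda(u,v,x)/N(u,v),
\]
all other entries being zero. We call $X$ \emph{recurrent} if almost surely it visits each node infinitely often, and \emph{transient} if almost surely it visits each node finitely often.
\end{definition}

\paragraph{Directed detailed balance}
Following~\cite{ABSS}, a vector $\pi:\vE\to(0,\infty)$ satisfies \emph{edge directed detailed balance} if
\begin{equation}\label{eq:EDB}
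\pi(e)P(e,f)=\pi(f)P(-f,-e)\qquad\text{for all }e,f\in\vE.\tag{EDB}
\end{equation}
We call $\pi$ \emph{symmetric} if $\pi(e)=\pi(-e)$ for all $e$. A symmetric vector satisfies~\eqref{eq:EDB} as soon as
\begin{equation}\label{eq:m}
\pi(u,v)/N(u,v)=m(v)\quad\text{depends only on }v,
\end{equation}
since for $e=(u,v)$ and $f=(v,x)$ both sides then equal $m(v)\lambda(u,v,x)$.

\paragraph{Electrical networks}
A symmetric vector $c>0$ defines a network $(G,c)$. Its type is that of the reversible walk on $V$ that steps from $u$ to $v$ with probability proportional to $c(u,v)$. The SRW is the case $c\equiv1$. We use three textbook facts~\cite[Chapter~2]{LP}, in which $o\in V$ is arbitrary.
\begin{itemize}
\item[(D)] \emph{Dirichlet's principle.} The network is recurrent if $\sum_{(u,v)\in\vE}c(u,v)(\varphi(u)-\varphi(v))^2$ can be made arbitrarily small by finitely supported $\varphi:V\to\mathbb R$ with $\varphi(o)=1$.
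\item[(F)] \emph{The flow criterion}~\cite{Ly}. The network is transient if $\sum_e\theta(e)^2/c(e)<\infty$ for some unit flow from $o$, that is, some $\theta:\vE\to\mathbb R$ with $\theta(-e)=-\theta(e)$ and $\sum_{x\sim v}\theta(v,x)=\mathbf 1_{\{v=o\}}$.
\item[(R)] \emph{Rayleigh's principle.} If $c/c'$ is bounded away from $0$ and $\infty$, then $(G,c)$ and $(G,c')$ have the same type.
\end{itemize}

\section{Main results}\label{sec:results}

When backtracking is forbidden we need one geometric condition:
\begin{equation}\label{eq:paths}
\text{for some $\ell$, every path consisting of degree-two nodes has at most $\ell$ nodes.}
\end{equation}

\begin{theorem}[Recurrence criterion]\label{thm:main}
Let $G$ be infinite, connected and of bounded degree, let $\alpha\ge0$ and $\beta,\gamma>0$, and let $\pi$ satisfy~\eqref{eq:EDB}. If $\alpha=0$, assume also that all degrees are at least two, that $\pi$ is symmetric, and that~\eqref{eq:paths} holds. Then $\pi$ is symmetric, and for every initial distribution:
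\begin{enumerate}
\item[$(i)$] $X$ is recurrent if the network $(G,\pi)$ is recurrent, and transient otherwise.
\item[$(ii)$] If $0<\inf\pi\le\sup\pi<\infty$, then $X$ and the SRW on $G$ are both recurrent or both transient.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the original hypotheses]
In place of~\eqref{eq:paths}, \cite[Theorem~3.10]{ABSS} assumes that every ball of some radius $R\in\mathbb N$ contains a cycle. This implies~\eqref{eq:paths} with $\ell=2R$. Indeed, a path of $2R+1$ degree-two nodes is the ball of radius $R$ about its middle node, and a cycle of degree-two nodes would be all of $G$. The other hypotheses are the same. Taking $\pi$ positive loses nothing, because every non-zero solution of~\eqref{eq:EDB} is positive up to a global sign (see Section~\ref{sec:local}).
\end{remark}

In the main applications, a balancing vector with the bounds in $(ii)$ exists automatically.

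\begin{corollary}[Regular graphs and walks without triangle bias]\label{cor:regular}
Let $G$ be infinite, connected and of bounded degree. If $\alpha=0$, assume that all degrees are at least two and that~\eqref{eq:paths} holds. Suppose that $G$ is regular, or that $\beta=\gamma$, or that $t_{uv}$ is the same for all edges. Then $X$ has the type of the SRW. In particular, $X$ is recurrent on the triangular lattice for all $\alpha\ge0$ and $\beta,\gamma>0$.
\end{corollary}

The last assertion is~\cite[Corollary~3.11]{ABSS}. The next corollary answers~\cite[Question~1.11]{He}, to which we know of no earlier complete answer. As in~\cite{He}, leaves are allowed and the walk turns around at them.

\begin{corollary}[Non-backtracking random walk]\label{cor:nb}
On an infinite connected graph of bounded degree satisfying~\eqref{eq:paths}, the non-backtracking random walk has the type of the SRW.
\end{corollary}

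\section{Discussion and Examples}\label{sec:examples}

In~\cite{ABSS}, conclusion $(ii)$ is stated without bounds on $\pi$. The proof there uses~\cite[Lemma~6.1]{ABSS}, according to which reversible chains moving along the same edges have the same type. That lemma needs comparable conductances, as the biased walk on $\mathbb Z$ shows. We now use Theorem~\ref{thm:main}$(i)$ to show that neither bound can be dropped, for any $\alpha\ge0$ and any $\beta\ne\gamma$. The proofs in later sections do not depend on this one.

A \emph{string} is a sequence of cliques in which consecutive cliques share exactly one node and all other pairs are disjoint. Suppose that $v$ is shared by cliques of sizes $j$ and $k$, and that $u\neq v$ lies in the first. By~\eqref{eq:N},
\[
N(u,v)=N_{jk}:=\alpha+(j-2)\beta+(k-1)\gamma .
\]
Let $\pi$ be constant on the directed edges of each clique, and let it be multiplied by $N_{kj}/N_{jk}$ on passing from a clique of size $j$ to the next one, of size $k$. Then~\eqref{eq:m} holds at shared nodes by construction. It holds at the other nodes because there $N(u,v)$ does not depend on $u$. Hence $\pi$ is symmetric and satisfies~\eqref{eq:EDB}.

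If the sizes run $4,2,3,4,2,3,\dots$, then each period multiplies $\pi$ by
\[
\rho=\frac{N_{24}N_{32}N_{43}}{N_{42}N_{23}N_{34}}
=\frac{(\alpha+3\gamma)(\alpha+\beta+\gamma)(\alpha+2\beta+2\gamma)}
{(\alpha+2\beta+\gamma)(\alpha+2\gamma)(\alpha+\beta+3\gamma)} .
\]
The numerator minus the denominator equals $2\beta\gamma(\beta-\gamma)$, so $\rho\ne1$. For instance, $(\alpha,\beta,\gamma)=(1,2,1)$ gives $\rho=28/27$. The order $4,3,2,4,3,2,\dots$ gives the factor $1/\rho$. Put $r=\max(\rho,1/\rho)>1$.

In both graphs below the degrees are bounded and every node lies in a triangle. Thus all hypotheses of~\cite[Theorem~3.10]{ABSS} hold, with $R=1$.

\begin{example}[A transient walk on a recurrent graph]
Let $G$ be the one-sided infinite string, starting with a $4$-clique, along which $\pi$ grows by the factor $r$ per period. Then $\inf\pi>0$. The unit flow along the ray through the shared nodes has finite energy in $(G,\pi)$, so $X$ is transient. The SRW is recurrent by (D), since $\varphi(v)=(1-d_G(o,v)/n)_+$ has energy $O(1/n)$ for unit conductances.
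\end{example}

\begin{example}[A recurrent walk on a transient graph]
Choose $M$ with $r^M>2$. Let $H$ be the string of $3M+1$ cliques, starting and ending with a $4$-clique, along which $\pi$ is multiplied by $1/r$ per period. Mark one unshared node in each of its two end cliques. Form $G$ by replacing every edge of the rooted binary tree with a copy of $H$, placing the first marked node at the parent and the second at the child.

Only $4$-cliques meet at a node of the tree, so~\eqref{eq:m} holds there if we give them the same value of $\pi$. The copies in generation $n$ then have total mass proportional to $(2r^{-M})^n$, and $\pi$ can be normalized to a probability vector. The network walk therefore has a stationary distribution and is recurrent, and so $X$ is recurrent. On the other hand, $G$ contains the binary tree with each edge subdivided into $3M+1$ edges. The flow that splits equally at each branching has finite energy for unit conductances, so the SRW is transient.
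\end{example}

\section{Proofs of connectivity and balance properties}\label{sec:local}

We work under the hypotheses of Theorem~\ref{thm:main}, and put $\ell=0$ if $\alpha>0$. Write $e\to f$ if $P(e,f)>0$, and note that $e\to f$ if and only if $-f\to-e$. Call $e$ and $f$ \emph{linked} if $e\to f$ or $f\to e$. Let $\dist(e,f)$ be the least number of links needed to join $e$ to $f$. Because links may be used in either direction, an edge can be reversed without going around a cycle.

\begin{lemma}[Adjacent edges are joined by few links]\label{lem:links}
If $e,f\in\vE$ share an endpoint, then $\dist(e,f)\le L:=4\ell+7$. Consequently, if all states of $Y$ are recurrent, then $Y$ is irreducible.
\end{lemma}

\begin{proof}
We first show that $\dist(e,-e)\le2\ell+3$. If $\alpha>0$, then $e\to-e$. If $\alpha=0$, start along $e$ and continue until first entering a node $v$ of degree at least three, say by the edge $(u,v)$. By~\eqref{eq:paths} this takes at most $\ell$ transitions. With $x,y$ two further neighbors of $v$,
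\begin{equation}\label{eq:turn}
(u,v)\to(v,x)\leftarrow(y,v)\to(v,u).
\end{equation}
Retracing the path leads from $(v,u)$ to $-e$ in at most $\ell$ transitions.

If $f\ne\pm e$, then one of $\pm e$ enters the common endpoint and one of $\pm f$ leaves it. These two are linked, so $\dist(e,f)\le2(2\ell+3)+1$.

As $G$ is connected, any two states are joined by links. If all states are recurrent, then all communicating classes are closed, so linked states belong to the same class.
\end{proof}

\begin{lemma}[Consequences of balance]\label{lem:balance}
The vector $\pi$ is symmetric and $\pi P=\pi$. There is $\delta\in(0,1]$ such that $e\to f$ implies $P(e,f)\ge\delta$ and $\delta\le\pi(e)/\pi(f)\le1/\delta$.
\end{lemma}

\begin{proof}
Symmetry is assumed if $\alpha=0$, and is the case $f=-e$ of~\eqref{eq:EDB} if $\alpha>0$. Summing~\eqref{eq:EDB} over $e$ gives $\pi P=\pi$. Since the degrees are bounded, $P$ takes finitely many values. Let $\delta$ be the least positive one. If $e\to f$, then $\pi(e)=\pi(f)P(-f,-e)/P(e,f)$, and both probabilities lie in $[\delta,1]$.
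\end{proof}

The last identity also shows that a real solution of~\eqref{eq:EDB} has the same sign on linked edges, and hence on all of $\vE$.

\begin{remark}[Irreducibility and regularity]
The same observations give the structural assertions in the other two theorems of~\cite{ABSS}, Theorems~3.1 and~3.6. These concern the chain of wedges $(X_n,X_{n+1},X_{n+2})$, which we consider on the wedges with $\lambda>0$. It is irreducible whenever $Y$ is.

If $\alpha>0$, every walk in $G$ is a possible trajectory, so $Y$ is irreducible. A triangle then gives closed trajectories of lengths $2$ and $3$, and hence aperiodicity. Let $\alpha=0$, and let $G$ be finite and not a cycle. The possible transitions do not depend on $\beta,\gamma$, so we may take $\beta=\gamma$. Then $\pi\equiv1$ is invariant by~\eqref{eq:m}, all states are recurrent, and the proof of Lemma~\ref{lem:links} gives irreducibility. Finiteness matters here, as the $3$-regular tree shows.

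The weighted Eulerianity condition of~\cite{ABSS} reads $N(u,v)=N(v,u)$ for all edges. By~\eqref{eq:N} the difference is $\gamma(d_v-d_u)$, so the condition is equivalent to regularity. In that case give each wedge the mass $\lambda$. The transition $(s,u,v)\to(u,v,x)$ and its reversal $(x,v,u)\to(v,u,s)$ both carry mass $\lambda(s,u,v)\lambda(u,v,x)/N(u,v)$. This is directed detailed balance for wedges, and summing over $s$ shows that $\lambda$ is invariant.
\end{remark}

\section{Proof of the recurrence criterion}\label{sec:proof}

Start $Y$ at an arbitrary edge $e_0=(o,o')$, and define the finitely supported functions
\[
g_n(e)=\sum_{k=0}^nP^k(e_0,e),\qquad h_n(e)=\frac{g_n(e)}{\pi(e)} .
\]
Let $\osc_n(e)$ be the maximum of $|h_n(f)-h_n(f')|$ over all $f,f'\in\vE$ that each share an endpoint with $e$.

\begin{lemma}[Energy estimate]\label{lem:energy}
There is a constant $C$ such that, for all $n$,
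\begin{equation}\label{eq:key}
\sum_{e\in\vE}\pi(e)\osc_n(e)^2\le C\,h_n(e_0).
\end{equation}
\end{lemma}

\begin{proof}
We have $g_n-g_nP=\mathbf 1_{\{e_0\}}-P^{n+1}(e_0,\cdot)\le\mathbf 1_{\{e_0\}}$. Expanding the square and using $\pi P=\pi$, we get
\begin{equation}\label{eq:dirichlet}
\sum_{a,b\in\vE}\pi(a)P(a,b)\big(h_n(a)-h_n(b)\big)^2
=2\sum_{b\in\vE}h_n(b)\,(g_n-g_nP)(b)\le2h_n(e_0).
\end{equation}
Fix $e$ with $\osc_n(e)>0$. By Lemma~\ref{lem:links}, two edges attaining $\osc_n(e)$ are each joined to $e$ by at most $L$ links. Across one of these links, say $a\to b$, the function $h_n$ changes by at least $\osc_n(e)/(2L)$. Since $\dist(e,a)\le L$, Lemma~\ref{lem:balance} gives $\pi(e)\le\delta^{-L-1}\pi(a)P(a,b)$. Hence
\[
\pi(e)\osc_n(e)^2\le4L^2\delta^{-L-1}\,\pi(a)P(a,b)\big(h_n(a)-h_n(b)\big)^2 .
\]
Each edge is linked to at most $2\Delta$ others, where $\Delta$ is the maximal degree. A given pair $(a,b)$ is therefore selected by at most $(2\Delta+1)^L$ edges $e$. Summing over $e$ and applying~\eqref{eq:dirichlet} proves~\eqref{eq:key}.
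\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that the state $e_0$ of $Y$ has the type of the network $(G,\pi)$.

\smallskip
\emph{A recurrent state gives potentials.} If $e_0$ is recurrent, then $h_n(e_0)\to\infty$. For each node $v$ choose an edge $e_v$ leaving $v$, taking the edge $e_0$ when $v=o$. The function $\varphi_n(v)=h_n(e_v)/h_n(e_0)$ has finite support and $\varphi_n(o)=1$. Both $e_u$ and $e_v$ share an endpoint with $(u,v)$, so~\eqref{eq:key} gives
\[
\sum_{(u,v)\in\vE}\pi(u,v)\big(\varphi_n(u)-\varphi_n(v)\big)^2\le\frac{C}{h_n(e_0)}\longrightarrow0 .
\]
By (D), the network is recurrent.

\smallskip
\emph{A transient state gives a flow.} If $e_0$ is transient, then $h_n(e_0)$ is bounded in $n$. By~\eqref{eq:key}, so is $\osc_n(e)$ for each fixed $e$. As $G$ is connected, $g=\lim_ng_n$ is finite everywhere. In particular, $X$ is transient when started from $e_0$. Put $\theta(e)=g(e)-g(-e)$. Counting departures from $v$ and arrivals at $v$,
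\[
\sum_{x\sim v}\theta(v,x)=\sum_{k\ge0}\PP(X_k=v)-\sum_{k\ge1}\PP(X_k=v)=\mathbf 1_{\{v=o\}},
\]
so $\theta$ is a unit flow from $o$. Since $\pi$ is symmetric, $\theta(e)=\pi(e)\lim_n\big(h_n(e)-h_n(-e)\big)$. Fatou's lemma and~\eqref{eq:key} give
\[
\sum_{e\in\vE}\frac{\theta(e)^2}{\pi(e)}\le\liminf_{n\to\infty}\sum_{e\in\vE}\pi(e)\osc_n(e)^2\le C\,\frac{g(e_0)}{\pi(e_0)}<\infty .
\]
By (F), the network is transient.

\smallskip
The edge $e_0$ was arbitrary. If the network is transient, then so is every state, and we have just seen that $X$ is then transient from every starting edge. If the network is recurrent, then so is every state. By Lemma~\ref{lem:links}, $Y$ is then irreducible, so almost surely it visits every edge infinitely often. This proves $(i)$, and $(ii)$ follows from (R).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regular}]
If $G$ is regular, then $N$ is symmetric by~\eqref{eq:N}, and we take $\pi=N$. In the other two cases $N(u,v)$ depends only on $v$, and we take $\pi\equiv1$. In each case $\pi$ satisfies~\eqref{eq:m} and takes finitely many positive values, so Theorem~\ref{thm:main}$(ii)$ applies. The triangular lattice is $6$-regular and recurrent for the SRW.
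\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nb}]
Without leaves, this is Corollary~\ref{cor:regular} with $\alpha=0$ and $\beta=\gamma$. With leaves, the kernel still satisfies $P(e,f)=P(-f,-e)$, so~\eqref{eq:EDB} holds for $\pi\equiv1$. In the proof of Lemma~\ref{lem:links}, stop at the first node $v$ whose degree is not two. If $v$ is a leaf, replace~\eqref{eq:turn} by the single link $(u,v)\to(v,u)$. The rest of the proof of Theorem~\ref{thm:main} is unchanged.
\end{proof}

\end{document}
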